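# PARITY BEFORE COLLAPSE: MEAN-FIELD MINIBATCH TRAINING OF THE SLICED-WASSERSTEIN FAIRNESS REGULARIZER IN FLAT AND HYPERBOLIC SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small sliced-Wasserstein penalty does not make a representation fair for every downstream classifier, since the groups may be finely interleaved or shrunk toward a point. We show that minibatch *training* of the penalty does achieve this, up to any fixed tolerance and for most epochs of a long time window. We study two groups of free embeddings with finite entropy and a finite moment, in the infinite-population limit. They are trained on the barycenter regularizer alone, with one random slice per minibatch. The latent space is pullback Euclidean or hyperbolic, of dimension $d\ge2$, and in the hyperbolic case the gradient is normalized. With $b$ points per group in each batch, an epoch lowers the average entropy of the groups by at most $10\log b/b$. For every $\varepsilon>0$, all but $O(b^{1-2/(d+4)})$ of the first $b/\log b$ epochs leave the groups within $\varepsilon$ in total variation. At those epochs every measurable classifier has demographic parity violation at most $\varepsilon$. The constant depends on the initial laws only through their relative entropy to a fixed reference. For batch sizes growing like $k^\alpha$ in the epoch $k$, we locate the threshold for collapse at $\alpha=1$.

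## 1 INTRODUCTION

Fair representation learning aims to release a representation on which any later user can build a classifier without discriminating between groups. This holds exactly when the group distributions are close in total variation (Madras et al., 2018). Total variation is hard to optimize, so practical methods penalize a weaker discrepancy.

Anonymous (2027) proposes the Cartan–Hadamard Sliced-Wasserstein (CHSW) barycenter penalty for manifold-valued representations. That paper bounds hard demographic parity (DP) on flat manifolds, assuming a Lipschitz head, bounded support and anti-concentration at the threshold. In curved space it bounds only soft DP, and it leaves a hard guarantee open.

Some restriction on the head is unavoidable in any bound based on the value of the penalty. Uniform laws on alternate thin slabs of a cube have bounded densities and an arbitrarily small penalty, yet they are perfectly separable. The penalty can also be reduced by shrinking all representations toward a point. It is therefore unclear whether training removes group information or only hides it.

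We analyze the training dynamics instead. The barycenter update moves *both* groups, and as a result their average entropy is almost nondecreasing. This gives a finite budget of entropy production. Sorting a minibatch also introduces a small amount of noise, which produces entropy whenever a group has fine structure. The budget then rules out fine interleaving at most epochs.

**Contributions.** Our results concern the two-group mean-field dynamics of Definition 4.1.

1. We prove an entropy inequality for minibatch barycenter training, with loss $O(\log b/b)$ per epoch (Lemma 4.3).
2. In flat and hyperbolic space, for finite initial free energy, we bound the number of epochs at which *some* measurable classifier violates hard DP (Theorem 4.5).
3. In the same setting, collapse is impossible if $\sum_k\log b_k/b_k<\infty$, and it occurs if $\sum_k1/b_k=\infty$ (Theorem 4.7). In hyperbolic space we prove collapse along a subsequence.
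4. For compactly supported laws, the entropy inequality extends to horospherical training on all symmetric Hadamard manifolds, including SPD matrices (Proposition 4.8).

## 2 RELATED WORK

**Fair representation learning.** Guarantees for arbitrary heads have been obtained by injecting noise (Gitiaux & Rangwala, 2021) and by normalizing flows with known densities (Balunović et al., 2022). We add no noise and estimate no density. Sharp comparisons of sliced and ordinary Wasserstein distances (Carlier et al., 2025; Zighem, 2026) control Lipschitz heads, but cannot control total variation.

**Sliced-Wasserstein dynamics.** Most work moves one law toward a fixed target (Pitié et al., 2007; Bonnotte, 2013). The closest result to ours is that of Cozzi & Santambrogio (2025), who prove convergence to a Gaussian target by tracking entropy and second moment. We borrow this pair of functionals. For general fixed targets, spurious critical points are an obstruction (arXiv:2612.44910). Tanguy (2023) studies convergence of stochastic gradient descent to critical points. Bellemare et al. (2017) and Fatras et al. (2020) observed that minibatch transport losses are biased. We know of no earlier total variation guarantee for minibatch sliced training.

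**Kinetic theory.** With one point per group, our update would be a collision rule of inelastic Maxwell type (Bobylev et al., 2000). Deriving strong compactness from entropy production and averaging is a classical strategy (Golse et al., 1988; Lions, 1994). Our use of the concavity of the log-Jacobian follows McCann (1997).

## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

Two groups have weights $\pi_0,\pi_1>0$, with $\pi_0+\pi_1=1$, and representation laws $\mu_0,\mu_1$ on a manifold $\mathcal M$. The worst hard DP violation of a downstream classifier is

$$\Delta^*=\sup_{E\text{ Borel}}|\mu_0(E)-\mu_1(E)|.$$

For a law with density $\rho$, we write $H(\mu)=-\int\rho\log\rho\,d\mathrm{vol}$ for its entropy.

### 3.2 FLAT AND HYPERBOLIC HADAMARD MANIFOLDS

Except in Section 4.4, $\mathcal M$ has dimension $d\ge2$ and is either pullback Euclidean, which we identify isometrically with $\mathbb R^d$, or hyperbolic with curvature $-1$. Fix an origin $o$ and a unit vector $v\in T_o\mathcal M$. Let $P^v$ be the signed coordinate of the geodesic projection onto $t\mapsto\exp_o(tv)$. Let $\mathsf T_v^t$ be the isometric translation by $t$ along this geodesic.

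Put $\Psi(t)=t^2/2$ in the flat case and $\Psi(t)=\log\cosh t$ in the hyperbolic case. Define

$$V(z)=\Psi(d_{\mathcal M}(o,z)),\qquad \kappa(z)=\Psi'(|x|)\frac{x}{|x|}\quad\text{with }x=\log_oz .$$

Thus $\kappa$ is the identity or the Klein chart, with image $\Omega$ equal to $\mathbb R^d$ or the open unit ball.

Every point is uniquely $\mathsf T_v^tw$ with $P^v(w)=0$, and then $t$ is its slice coordinate. In these coordinates, for some measure $\omega$,

$$\mathrm{vol}=dt\otimes\omega(dw),\qquad V=\Psi(t)+V(w),\qquad \Psi'(t)=\langle v,\kappa\rangle. \tag{1}$$

For hyperbolic space these identities follow from $\mathsf T_{e_1}^tw=(w_0\cosh t,w_0\sinh t,w')$ in the Lorentz model.

Our reference law is the probability measure $\gamma\propto e^{-d\cdot V}\mathrm{vol}$. We use the standard bound

$$\mu(E)\le\frac{\mathrm{KL}(\mu\|\gamma)+\log2}{\log(1/\gamma(E))}. \tag{2}$$

It shows that laws with bounded relative entropy are tight and uniformly integrable.

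### 3.3 CARTAN–HADAMARD SLICED-WASSERSTEIN

With $\lambda_o$ the uniform law of $v$, Bonet et al. (2025) define

$$\mathrm{CHSW}_2^2(\mu_0,\mu_1)=\int W_2^2(P^v_\#\mu_0,P^v_\#\mu_1)\,d\lambda_o(v).$$

For two groups, the slice-wise barycenter regularizer of Anonymous (2027, Appendix D) equals $\pi_0\pi_1\mathrm{CHSW}_2^2$.

## 4 METHOD

### 4.1 MINIBATCH BARYCENTER TRAINING

**Definition 4.1 (Epoch).** Fix a step size $\eta\in(0,1]$ and a batch size $b\ge2$. Draw $v\sim\lambda_o$ and $b$ independent points from each of $\mu_0,\mu_1$. Let $t_{s,1}<\dots<t_{s,b}$ be the slice coordinates in group $s$, and put $\bar t_i=\pi_0t_{0,i}+\pi_1t_{1,i}$. Move the point of rank $i$ in group $s$ by

$$\mathsf T_v^{\,\eta(\bar t_i-t_{s,i})}.$$

The updated law $\mu_s'$ is the law of a uniformly chosen moved point of group $s$. Iterating with batch sizes $b_0,b_1,\dots$ defines laws $\mu_s^k$ and violations $\Delta_k^*$.

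In flat space, this is a gradient step on the minibatch regularizer $\frac1b\sum_{i,s}\pi_s(t_{s,i}-\bar t_i)^2$, with learning rate $\eta b/(2\pi_s)$. In hyperbolic space, points follow the normalized gradient field $\nabla P^v/|\nabla P^v|^2$.

The recursion is the large-data limit of training free embeddings on data that are repartitioned into batches at random in every epoch. For fixed $k$, the ancestry of a point is a tree with probability tending to one, and on that event the point has law $\mu_s^k$.

We call the initial laws *admissible* if they have finite entropy and $\int V\,d\mu_s^0<\infty$. Define

$$M_k=\sum_s\pi_s\int V\,d\mu_s^k,\qquad H_k=\sum_s\pi_sH(\mu_s^k).$$

The *free energy* is

$$\mathcal F_k=\sum_s\pi_s\mathrm{KL}(\mu_s^k\|\gamma)=dM_k-H_k+\text{const}.$$

### 4.2 AN ENTROPY INEQUALITY

Let $\mathcal E_k$ be the squared Euclidean sliced 2-Wasserstein distance between $\kappa_\#\mu_0^k$ and $\kappa_\#\mu_1^k$. Let $R_k=\mathbb E|\kappa(Z_0)-\kappa(Z_1)|^2$ for independent $Z_s\sim\mu_s^k$.

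**Lemma 4.2.** *For admissible laws,*

$$M_k-M_{k+1}\ge\frac{\eta\pi_0\pi_1}{2}\max\Big\{\mathcal E_k,\ \frac{R_k}{d\,b_k}\Big\}.$$

Appendix A.1 writes the new position of a point as a function of its old position, the direction $v$, and an independent uniform variable $\zeta$. Let $\nu_{s,v,z}$ be the law of the new position given $v$ and $\zeta=z$. The *entropy production* of the epoch is

$$I_k=\sum_s\pi_s\,\mathbb E\,\mathrm{KL}(\nu_{s,v,\zeta}\|\mu_s^{k+1})\ge0.$$

**Lemma 4.3.** *Admissibility is preserved, and*

$$H_{k+1}\ge H_k+I_k-10\,\frac{\log b_k}{b_k}.$$

The proofs are in Appendices A.2 and A.3. Together the lemmas give

$$\mathcal F_{k+1}+I_k+\frac{d\eta\pi_0\pi_1}{2}\,\mathcal E_k\le\mathcal F_k+10\,\frac{\log b_k}{b_k}. \tag{3}$$

### 4.3 DEMOGRAPHIC PARITY FOR ALL CLASSIFIERS

Set

$$\theta=\frac{d+2}{d+4}<1.$$

Constants below may depend on the geometry, $d$, $\eta$ and $\pi_0$. The main step shows that an unfair epoch dissipates much more free energy than the minibatch can return.

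**Proposition 4.4.** *For all $F,\varepsilon>0$ there is $c>0$ such that, for admissible laws with $\mathcal F_k,\mathcal F_{k+1}\le F$ and $b_k\ge1/c$,*

$$\Delta_{k+1}^*>\varepsilon\quad\Longrightarrow\quad I_k+\mathcal E_{k+1}\ge c\,b_k^{-\theta}.$$

The proof occupies Appendices A.4–A.6.

**Theorem 4.5 (Hard DP for every measurable head).** *For all $F,\varepsilon>0$ there is $C<\infty$ with the following property. Suppose the initial laws are admissible with $\mathcal F_0\le F$, and let $n\le\infty$ satisfy $\sum_{k<n}\log b_k/b_k\le F$. Then*

$$\sum_{k<n}b_k^{-\theta}\,\mathbf 1\{\Delta_{k+1}^*>\varepsilon\}\le C.$$

*Proof.* By (3), $\mathcal F_k\le11F$ for $k\le n$. Also $\sum_{k<n}(I_k+\mathcal E_{k+1})$ is bounded in terms of $F$. For finite $n$ this uses one extra epoch, whose error term is at most $4$.

Proposition 4.4 now bounds the contribution of the epochs with $b_k\ge1/c$. The number of other epochs is bounded, because each contributes a fixed positive amount to $\sum_{k<n}\log b_k/b_k$. □

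**Corollary 4.6.** *Let the initial laws be admissible with $\mathcal F_0\le F$.*

1. *For a constant batch size $b$, at most $C_{F,\varepsilon}\,b^{1-2/(d+4)}$ of the first $b/\log b$ epochs have $\Delta_k^*>\varepsilon$. Moreover, $H_k\ge H_0-10k\log b/b$.*
2. *For $b_k=\lceil(k+2)^\alpha\rceil$ with $1<\alpha<1+\frac2{d+2}$, only $O(n^{\alpha\theta})=o(n)$ of the first $n$ epochs have $\Delta_k^*>\varepsilon$. Hence $\frac1n\sum_{k<n}\Delta_k^*\to0$.*

Both parts follow from Theorem 4.5 after enlarging $F$, together with Lemma 4.3.

For example, fix $\theta<\theta'<1$ and stop at a uniformly random epoch before $b^{\theta'}$. As $b\to\infty$, the expected value of $\Delta^*$ and the bound on the entropy loss both tend to zero. This holds uniformly over initial laws with bounded free energy, however finely they are interleaved.

The next theorem describes what happens if training never stops.

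**Theorem 4.7 (Threshold for collapse).** *Let the initial laws be admissible.*

1. *If $\sum_k\log b_k/b_k<\infty$, then $\sup_k\mathcal F_k<\infty$, so (2) rules out collapse. For every class $\mathcal H$ of Borel sets with finite VC dimension,*
$$\sup_{E\in\mathcal H}|\mu_0^k(E)-\mu_1^k(E)|\to0 .$$
2. *If $\sum_k1/b_k=\infty$, then both laws converge weakly to the same point mass along a subsequence. In flat space the whole sequence converges, and the variance of $\pi_0\mu_0^k+\pi_1\mu_1^k$ satisfies*
$$\mathrm{Var}_k\le\mathrm{Var}_0\,\exp\Big(-\frac{\eta\pi_0\pi_1}{d}\sum_{j<k}\frac1{b_j}\Big).$$

The proof is in Appendix A.7. Part 1 covers all thresholded ReLU heads of a fixed architecture, with no bound on their weights. For $b_k=\lceil(k+2)^\alpha\rceil$, collapse occurs exactly when $\alpha\le1$.

### 4.4 SYMMETRIC HADAMARD MANIFOLDS

For horospherical training, replace $P^v$ in Definition 4.1 by the Busemann function $B_v$, and replace $\mathsf T_v^t$ by the flow of $\nabla B_v$. This is the ordinary Riemannian gradient step.

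**Proposition 4.8.** *On a symmetric Hadamard manifold, suppose the initial laws have compact support and finite entropy. Then horospherical training satisfies*

$$H_k\ge H_0-10\sum_{j<k}\frac{\log b_j}{b_j}.$$

The proof is in Appendix A.8.

## 5 CONCLUSIONS

In the mean-field model, minibatch training of the barycenter regularizer gives a guarantee that no value of the regularizer can give: hard DP for all measurable heads, in flat and hyperbolic space. For admissible laws and large batches, this holds at most epochs of a window that precedes collapse. Within this model, the duration of training and the batch size determine which of the two outcomes occurs.

## A METHODOLOGY DETAILS

### A.1 THE UPDATE OF ONE POINT

Fix $v$ and $s$, and put $a=\eta\pi_{1-s}\in(0,1)$. Let $(X,W)$ be the coordinates of a tagged point of group $s$. Let $Y$ be the slice coordinate of the point of equal rank in the other group. The updated point is $(X',W)$, where

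$$X'=(1-a)X+aY.$$

Let $r,\tilde r$ be the slice densities of the two groups, and $Q,\tilde Q$ their distribution functions. Put $U=Q(X)$, $\tilde U=\tilde Q(Y)$, $m=b-1$, and $p_{m,i}(u)=\binom miu^i(1-u)^{m-i}$.

The common rank is uniform. Given the rank, $U$ and $\tilde U$ are independent order statistics of uniform samples. They are therefore uniform, with the symmetric joint density (Baker, 2008)

$$\beta(u,\tilde u)=b\sum_{i=0}^mp_{m,i}(u)\,p_{m,i}(\tilde u).$$

Also, $W$ and $Y$ are independent given $X$. Let $G(\tilde u\mid u)=\int_0^{\tilde u}\beta(u,\cdot)$. Differentiating the Bernstein polynomials gives

$$-\partial_uG(\tilde u\mid u)=m\sum_{i=0}^{m-1}p_{m-1,i}(u)\,p_{m+1,i+1}(\tilde u)>0. \tag{4}$$

The variable $\zeta=G(\tilde U\mid U)$ is uniform and independent of $(X,W)$. Define the increasing function $g_z$ by $G(g_z(u)\mid u)=z$. With $\tilde Q^{-1}$ the quantile function, we have $X'=\tau_\zeta(X)$, where

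$$\tau_z(x)=(1-a)x+a\,\tilde Q^{-1}\big(g_z(Q(x))\big).$$

The law $\nu_z=\nu_{s,v,z}$ is the image of $\mu_s$ under $(x,w)\mapsto(\tau_z(x),w)$.

### A.2 PROOF OF LEMMA 4.2

Consider a matched pair with slice coordinates $t_0,t_1$ and barycenter $\bar t$. Since $\Psi$ is convex with 1-Lipschitz derivative,

$$\sum_s\pi_s\Psi(t_s)-\Psi(\bar t)\ge\frac12\sum_s\pi_s\big(\Psi'(t_s)-\Psi'(\bar t)\big)^2\ge\frac{\pi_0\pi_1}2\big(\Psi'(t_0)-\Psi'(t_1)\big)^2.$$

By convexity and (1), the update lowers the weighted potential of the pair by at least $\eta$ times the left side. Hence $M_k-M_{k+1}\ge\frac12\eta\pi_0\pi_1J$, where

$$J=\mathbb E\,\frac1b\sum_i\big(\Psi'(t_{0,i})-\Psi'(t_{1,i})\big)^2.$$

For each $v$, a uniformly chosen matched pair couples the two laws of $\langle v,\kappa\rangle$. This gives $J\ge\mathcal E_k$.

By Jensen's inequality, $J$ is also at least the expected squared difference of the two batch means. That difference is an average of $b$ independent copies of $\langle v,\kappa(Z_0)-\kappa(Z_1)\rangle$, so $J\ge R_k/(db)$. □

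### A.3 PROOF OF LEMMA 4.3

**The cost of sorting.** We first show that

$$\mathbb E\log g_\zeta'(U)\ge-\frac{4(1+\log b)}{b-1}. \tag{5}$$

For $u,\tilde u\in(0,1)$, put

$$e_i=\binom mi(u\tilde u)^{i/2}\big((1-u)(1-\tilde u)\big)^{(m-i)/2}.$$

At $\tilde u=g_z(u)$ we have $g_z'=-\partial_uG/\beta$. By (4) and the identity $m\binom{m-1}i\binom{m+1}{i+1}=(m+1)\binom mi\binom m{i+1}$,

$$g_z'(u)=\sqrt{\frac{\tilde u(1-\tilde u)}{u(1-u)}}\cdot\frac{\sum_ie_ie_{i+1}}{\sum_ie_i^2}.$$

By symmetry, the logarithm of the first factor has mean zero.

The $e_i$ are proportional to the $\mathrm{Bin}(m,p)$ probabilities for some $p$ between $u$ and $\tilde u$. The second factor is therefore $P_1/P_0$, where $P_j$ is the probability that two independent such binomials differ by $j$, with sign. With $q=p(1-p)$,

$$\sum_jP_jx^j=(qx+1-2q+q/x)^m.$$

Differentiating this identity and comparing coefficients gives

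$$(1-2q)P_1=q\big(mP_0-(m+2)P_2\big).$$

The sequence $P_j$ is symmetric and log-concave, so $P_2\le P_1$. Consequently $P_0/P_1\le1+1/(mq)$.

Since $q\ge\min\{u(1-u),\tilde u(1-\tilde u)\}$, we obtain

$$\mathbb E\log\frac{P_0}{P_1}\le2\int_0^1\log\Big(1+\frac1{mu(1-u)}\Big)du\le4\int_0^1\log\Big(1+\frac1{mu}\Big)du\le\frac{4(1+\log b)}{m}.$$

This proves (5).

**Change of variables.** The slice densities have finite entropy. Indeed, their relative entropy to the slice of $\gamma$, which is proportional to $e^{-d\Psi}$, is finite by data processing, and $\Psi(X)$ is integrable.

The map $\tau_z$ is increasing and has a Lipschitz left inverse. Therefore $\nu_z$ has a density, and

$$H(\nu_z)=H(\mu_s)+\mathbb E\log\tau_z'(X).$$

Almost surely,

$$\tau_\zeta'(X)=1-a+a\,g_\zeta'(U)\,\frac{r(X)}{\tilde r(Y)}.$$

Concavity of the logarithm and (5) give

$$\mathbb E\log\tau_\zeta'(X)\ge a\Big(H(\tilde r)-H(r)-\frac{4(1+\log b)}{b-1}\Big).$$

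Multiply by $\pi_s$ and sum over $s$. The product $\pi_sa=\eta\pi_0\pi_1\le1/4$ is the same for both groups, so the slice entropies cancel. The remaining loss is at most $2(1+\log b)/(b-1)\le10\log b/b$.

Finally, $\mu_s'=\mathbb E\,\nu_{s,v,\zeta}$, so

$$H(\mu_s')=\mathbb E\,H(\nu_{s,v,\zeta})+\mathbb E\,\mathrm{KL}(\nu_{s,v,\zeta}\|\mu_s').$$

The new entropies are bounded below because $\tau_z'\ge1-a$. They are bounded above by Lemma 4.2 and the nonnegativity of relative entropy. This proves the lemma. □

### A.4 MOST SLICES ARE REGULAR

**Lemma A.1.** *For all $F,\delta>0$ there is a compact set $\mathcal C\subset L^1(\mathbb R)$ with the following property. If $\mathrm{KL}(\mu\|\gamma)\le F$, then the slice density of $\mu$ lies in $\mathcal C$ for all $v$ outside a set of measure $\delta$.*

*Proof.* Pushforward by $\Psi'$ is an $L^1$ isometry onto the functions supported in $\Psi'(\mathbb R)$. By (1), it suffices to treat the linear marginals of the density $f$ of $\kappa_\#\mu$.

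By (2), for each $j\ge1$ there is $0\le f_j\le f$ with $\|f-f_j\|_1\le1/j$, whose supremum and support radius are bounded in terms of $F$ and $j$. Plancherel's theorem gives

$$\int\!\!\int_{\mathbb R}|\xi|^{d-1}|\hat f_j(\xi v)|^2\,d\xi\,d\lambda_o(v)\le C_j.$$

The function $\xi\mapsto\hat f_j(\xi v)$ is the Fourier transform of the marginal of $f_j$. Since $d\ge2$, Markov's inequality bounds that marginal in $H^{1/2}$ outside a set of directions of measure $\delta2^{-j}$. By Rellich's theorem, it then lies in a fixed compact set $\mathcal C_j\subset L^1$.

The set $\bigcap_j\{g:\mathrm{dist}(g,\mathcal C_j)\le1/j\}$ is closed and totally bounded, and it has the required property. □

### A.5 SMALL ENTROPY PRODUCTION EXCLUDES FINE STRUCTURE

Consider a sequence of admissible pairs, directions $v$, batch sizes $b\to\infty$ and scales $\ell\to0$. We suppress the sequence index. Fix $s$, let $\rho$ be the density of $\mu_s'$, and let $r'$ be its slice density in direction $v$. Identifying $\nu_z$ with its density, put

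$$e=\int_0^1\|\nu_z-\rho\|_1\,dz.$$

**Lemma A.2.** *Suppose that $r,\tilde r,r'$ stay in a compact subset of $L^1(\mathbb R)$, that $e\to0$, and that $\ell\sqrt b\,e\to0$. Then*

$$\sup_{|\sigma|\le\ell}\|\rho\circ\mathsf T_v^\sigma-\rho\|_1\to0.$$

*Proof.* We view densities as functions of $t$ with values in $L^1(\omega)$, whose norm we denote by $\|\cdot\|$. Write the density of $\mu_s$ as $r(t)c(t)$, and write $\rho(t)=r'(t)\hat c(t)$. Here $c(t)$ and $\hat c(t)$ are conditional probability densities, chosen arbitrarily where the marginal vanishes.

Let $r_z$ be the slice density of $\nu_z$. Then $\nu_z(t)=r_z(t)\,c(\tau_z^{-1}t)$ and $\|r_z-r'\|_1\le\|\nu_z-\rho\|_1$. It follows that

$$\|\mathrm{Law}(X')-r'\|_1\le e,\qquad \mathbb E\|c(X)-\hat c(X')\|\le2e. \tag{6}$$

We will construct a flux $D(t)$ that varies slowly in $t$ and is nearly proportional to $\hat c(t)$.

**Step 1: the flux has small variation.** Let $\chi(z)=(\frac14-|z-\frac12|)_+$, and define

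$$D(t)=\int_0^1\chi'(z)\int_{-\infty}^t\nu_z(t')\,dt'\,dz.$$

Since $\int\chi'=0$, we have $D'=\int\chi'(z)(\nu_z-\rho)\,dz$. Thus $\int\|D'\|\,dt\le e$, and for $|\sigma|\le\ell$,

$$\int\sqrt b\,\|D(t+\sigma)-D(t)\|\,dt\le\ell\sqrt b\,e\to0. \tag{7}$$

Put $\zeta(x,y)=G(\tilde Q(y)\mid Q(x))$. When $t=(1-a)x+ay$, the inequality $\tau_z(x)\le t$ is equivalent to $z\le\zeta(x,y)$. Parametrize the line $(1-a)x+ay=X'$ by

$$x_\xi=X+\frac{a\xi}{\sqrt b},\qquad y_\xi=Y-\frac{(1-a)\xi}{\sqrt b}.$$

Integrating first in $z$ gives

$$\sqrt b\,D(X')=a\int_{\mathbb R}r(x_\xi)\,c(x_\xi)\,\chi\big(\zeta(x_\xi,y_\xi)\big)\,d\xi. \tag{8}$$

By (4), $\zeta(x_\xi,y_\xi)$ is nonincreasing in $\xi$.

**Step 2: local behavior.** We write $o_P(1)$ for convergence to zero in probability. A compact subset of $L^1$ is tight, uniformly integrable, and uniformly continuous under translation. Hence $\log r(X)$ is tight, and for fixed $\xi$ and $L$,

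$$r(x_\xi)-r(X)=o_P(1),\qquad \int_{-L}^L|r(x_\xi)-r(X)|\,d\xi=o_P(1). \tag{9}$$

Indeed, as functions of the value of $X$, both expressions tend to zero in $L^1(\mathbb R)$, and uniform integrability turns this into convergence in probability. The same statements hold for $\tilde r(y_\xi)$ and $\tilde r(Y)$.

The quantity $\beta(u,\tilde u)/b$ is the probability that independent $\mathrm{Bin}(m,u)$ and $\mathrm{Bin}(m,\tilde u)$ variables coincide. Put $\varsigma(u)=\sqrt{2u(1-u)}$. The local central limit theorem for Bernoulli sums, followed by Scheffé's lemma, gives

$$\beta\Big(u,u+\frac{\varsigma y}{\sqrt b}\Big)=\frac{\sqrt b}{\varsigma}\big(\varphi(y)+o(1)\big),\qquad G\Big(u+\frac{\varsigma y}{\sqrt b}\,\Big|\,u\Big)=\Phi(y)+o(1). \tag{10}$$

These hold uniformly on compact subsets of $(u,y)\in(0,1)\times\mathbb R$. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function.

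Define

$$A=\frac{\sqrt b\,(\tilde U-U)}{\varsigma(U)},\qquad B=\frac{a\,r(X)+(1-a)\tilde r(Y)}{\varsigma(U)}.$$

Both $A$ and $\log B$ are tight. By (9),

$$\sqrt b\,\big(Q(x_\xi)-U\big)=a\xi\,r(X)+o_P(1),$$

$$\sqrt b\,\big(\tilde Q(y_\xi)-\tilde U\big)=-(1-a)\xi\,\tilde r(Y)+o_P(1).$$

The joint density of $(X,Y)$ is $p(x,y)=r(x)\tilde r(y)\beta(Q(x),\tilde Q(y))$. Combining the last two displays with (9) and (10), we get, for fixed $\xi$,

$$\zeta(x_\xi,y_\xi)=\Phi(A-B\xi)+o_P(1),\qquad \frac{p(x_\xi,y_\xi)}{p(X,Y)}=\frac{\varphi(A-B\xi)}{\varphi(A)}+o_P(1). \tag{11}$$

**Step 3: the direction of the flux.** The shift $(X,Y)\mapsto(x_\xi,y_\xi)$ preserves both Lebesgue measure and $X'$. Therefore (6) implies

$$\mathbb E\Big[\|c(x_\xi)-\hat c(X')\|\,\frac{p(x_\xi,y_\xi)}{p(X,Y)}\Big]\le2e\to0.$$

By (11), the likelihood ratio is bounded away from zero in probability. Thus $\|c(x_\xi)-\hat c(X')\|=o_P(1)$ for each fixed $\xi$.

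By (11) and monotonicity, the integrand in (8) vanishes outside $[-L,L]$ with probability arbitrarily close to one, provided $L$ is large. On $[-L,L]$, use (9) to replace $r(x_\xi)$ by $r(X)$. The other two factors are bounded, so we may replace them by their approximations in probability. This gives

$$\sqrt b\,D(X')=\Lambda\,\hat c(X')+o_P(1),\qquad \Lambda=\frac{a\,r(X)}{B}\int_{\mathbb R}\chi(\Phi(y))\,dy.$$

The variable $\log\Lambda$ is tight. Consequently, $\sqrt b\,\|D(X')\|$ is bounded away from zero in probability, and

$$\frac{D(X')}{\|D(X')\|}=\hat c(X')+o_P(1). \tag{12}$$

**Step 4: conclusion.** Choose any sequence $|\sigma|\le\ell$. By compactness, $\|r'(\cdot+\sigma)-r'\|_1\to0$. By (6), the total variation distance between the laws of $X'$ and $X'+\sigma$ tends to zero. Hence (12) also holds at $X'+\sigma$.

Equation (7), together with (6) and the uniform integrability of $r'$, gives

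$$\sqrt b\,\|D(X'+\sigma)-D(X')\|=o_P(1).$$

Normalizing the two fluxes yields $\|\hat c(X'+\sigma)-\hat c(X')\|=o_P(1)$. This quantity is at most $2$, so

$$\|\rho\circ\mathsf T_v^\sigma-\rho\|_1\le\|r'(\cdot+\sigma)-r'\|_1+\int r'(t)\,\|\hat c(t+\sigma)-\hat c(t)\|\,dt\to0.\qquad\square$$

### A.6 PROOF OF PROPOSITION 4.4

Suppose the proposition fails. Then there is a sequence of epochs with free energy at most $F$ before and after the update, such that

$$b\to\infty,\qquad b^\theta(I+\mathcal E')\to0,\qquad \Delta^*(\mu_0',\mu_1')>\varepsilon.$$

Here $\mathcal E'$ refers to the updated pair. Put $\ell=b^{-1/(d+4)}$, so that

$$\ell^2b=\ell^{-(d+2)}=b^\theta.$$

**Regularity at scale $\ell$.** Let $\rho_s$ be the density of $\mu_s'$. We claim that

$$\int\sup_{|\sigma|\le\ell}\|\rho_s\circ\mathsf T_v^\sigma-\rho_s\|_1\,d\lambda_o(v)\to0. \tag{13}$$

Otherwise, along a subsequence, the integrand exceeds some $\delta>0$ on a set of directions of measure at least $\delta$.

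Pinsker's inequality gives $\int e(v)^2\,d\lambda_o\le2I/\pi_s$. By Markov's inequality and Lemma A.1, we can choose $v$ in that set so that $e(v)^2=O(I)$ and the three slice densities lie in a fixed compact set. Then $e\to0$ and $\ell^2b\,e^2=O(b^\theta I)\to0$. This contradicts Lemma A.2, which proves (13).

Averaging (13) over orthonormal frames gives a frame $v_1,\dots,v_d$ in which all these moduli tend to zero, for both groups. Put

$$\mathsf T^\sigma=\mathsf T_{v_1}^{\sigma_1}\cdots\mathsf T_{v_d}^{\sigma_d}.$$

From now on, we work in the chart $\kappa$ and extend $\mathsf T^\sigma$ by the identity outside $\Omega$. Let $f=\kappa_\#(\mu_0'-\mu_1')$, and write $\|\cdot\|_1$ for the total variation norm of a signed measure. Let $\varrho$ be a smooth radial probability density supported in the unit ball, with rescalings $\varrho_\ell$. Define the Markov operator

$$\mathcal Af=\int\mathsf T^\sigma_\#f\;\varrho_\ell(\sigma)\,d\sigma.$$

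The triangle inequality over the $d$ factors of $\mathsf T^\sigma$ gives

$$\|f-\mathcal Af\|_1\to0. \tag{14}$$

**The operator $\mathcal A$ smooths at scale $\ell$.** At $\sigma=0$, the Jacobian of $\sigma\mapsto\mathsf T^\sigma x$ in the chosen frame is the identity in flat space and $\mathrm{Id}-xx^\top$ in hyperbolic space. It is invertible throughout $\Omega$.

Fix a closed ball $\mathcal K\subset\Omega$ centered at the origin. For $x$ near $\mathcal K$ and small $\ell$, the inverse function theorem shows that $\mathcal A\delta_x$ has a smooth density. Its $x$-gradient is $O(\ell^{-d-1})$, and its support has volume $O(\ell^d)$. Thus

$$\|\mathcal A\delta_x-\mathcal A\delta_{x'}\|_1\le C_{\mathcal K}\,|x-x'|/\ell$$

for $x,x'$ near $\mathcal K$. For fixed $\delta\in(0,1)$, it follows that

$$\|\mathcal A(f-f*\varrho_{\delta\ell})\|_1\le2C_{\mathcal K}\delta+2|f|(\mathcal K^c). \tag{15}$$

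**The groups agree at scale $\delta\ell$.** Let $W(v)$ be the 2-Wasserstein distance between the linear marginals of $\kappa_\#\mu_0'$ and $\kappa_\#\mu_1'$. Then $|\hat f(\xi v)|\le|\xi|\,W(v)$. Plancherel's theorem in polar coordinates gives

$$\|f*\varrho_{\delta\ell}\|_2^2\le C(\delta\ell)^{-(d+2)}\mathcal E'=C\delta^{-(d+2)}b^\theta\mathcal E'\to0.$$

The laws are tight by (2), so $\|f*\varrho_{\delta\ell}\|_1\to0$ as well.

Since $\mathcal A$ is a contraction in total variation, (14) and (15) now imply

$$\limsup\|f\|_1\le2C_{\mathcal K}\delta+2\limsup|f|(\mathcal K^c).$$

Let $\delta\to0$, and then let $\mathcal K$ exhaust $\Omega$, using (2). We obtain $\Delta^*(\mu_0',\mu_1')=\|f\|_1/2\to0$, a contradiction. □

### A.7 PROOF OF THEOREM 4.7

**Part 1.** By (3), $\mathcal F_k$ is bounded and $\mathcal E_k\to0$. The densities $d\mu_s^k/d\gamma$ are uniformly integrable, so they are relatively weakly compact in $L^1(\gamma)$.

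The Fourier bound in Appendix A.6 shows that every weak limit of their difference has zero Fourier transform in the chart $\kappa$. Thus $\mu_0^k(E)-\mu_1^k(E)\to0$ for every Borel set $E$.

A class of finite VC dimension is totally bounded for the pseudometric $\gamma(E\triangle E')$ (Dudley, 1978). Applying (2) to symmetric differences makes the convergence uniform over the class.

**Part 2.** Lemma 4.2 gives $\sum_kR_k/b_k<\infty$, so $R_k\to0$ along a subsequence. The laws are tight because $M_k$ is bounded. Along a further subsequence they converge weakly, and two independent samples from the two limits coincide almost surely. The limits are therefore the same point mass.

In flat space the update preserves the pooled mean, and $R_k\ge\mathrm{Var}_k$. Lemma 4.2 then gives

$$\mathrm{Var}_{k+1}\le\Big(1-\frac{\eta\pi_0\pi_1}{d\,b_k}\Big)\mathrm{Var}_k.$$

Iterating proves the stated bound, and hence convergence to the point mass at the pooled mean. □

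### A.8 PROOF OF PROPOSITION 4.8

The function $B_v$ is smooth, with $|\nabla B_v|=1$. The isometries fixing its point at infinity act transitively and change $B_v$ by constants, so $\Delta B_v$ equals a constant $h_v$. The gradient flow therefore gives coordinates in which

$$\mathrm{vol}=e^{h_vt}\,dt\otimes\omega.$$

Compact support is preserved by each epoch. Together with finite entropy, it ensures that the slice entropies are finite.

The calculation in Appendix A.3 acquires only the extra term

$$h_v\,\mathbb E(X'-X)=h_v\,a\,\mathbb E(Y-X).$$

Its $\pi_s$-weighted sum over the two groups is zero. The inequality of Lemma 4.3 follows, and we sum it over epochs. □

## B LIMITATIONS

Our model has two groups, free embeddings, an infinite population and one slice per batch. It contains no task loss and no shared parametric encoder. Preserving entropy rules out collapse, but it does not guarantee predictive accuracy.

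Theorem 4.5 counts exceptional epochs and does not control the last iterate. Its constant comes from a compactness argument and is not explicit. We do not claim that the exponent $\theta$ is optimal, and a logarithmic gap separates the two conditions of Theorem 4.7.

For affine-invariant SPD matrices we prove only the entropy inequality, not convergence to parity.
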